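# Minimax Rates for Partially Linear Varying Coefficient Modal Regression with a Vanishing Error Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semiparametric partially linear varying coefficient (SPLVC) modal regression when the error scale is a linear form in the covariates and therefore vanishes on a hyperplane. Every simulation of Ullah, Wang, and Yao (2022) has such a scale, although their theory excludes it. In our model the covariates are Gaussian, the index is independent and uniform, and the $p$ varying coefficients have smoothness $r\ge1$. The standardized error has bounded second moment, a well-separated mode, and a density of smoothness $s\in(2,4]$ whose shape may depend on the covariates.

Suppose the scale involves the linear part and the hyperplane is known. Up to logarithms, the coefficient of a linear covariate absent from the scale has minimax rate $n^{-(r+1/2)/(r+1)}$ for $p=1$ and $n^{-(r+1/3)/(r+1)}$ for every $p\ge2$. For $r=2$ these are $n^{-5/6}$ and $n^{-7/9}$, compared with the usual modal rate $n^{-2/7}$. A three-stage estimator attains these rates without knowing the hyperplane when $p\le2$. When $p\ge3$ and $s<4$, no estimator attains the known-hyperplane rates uniformly over hyperplanes. Finally, for independent errors satisfying a skewness condition and under the usual bandwidth conditions, the local kernel objective has, with probability tending to one, no stationary point within $c/\log n$ of the truth.

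**Keywords:** Heteroskedasticity, Minimax lower bound, Modal regression, Partially linear varying coefficient, Superconsistency.

**JEL Classification:** C13, C14.

## 1 Introduction

Modal regression describes the most likely response given the covariates. Ullah, Wang, and Yao (2022), henceforth UWY, develop it for the specification

$$Y=X^T\alpha(U)+Z^T\beta+\epsilon,\qquad \mathrm{Mode}(\epsilon\mid X,U,Z)=0,\tag{1.1}$$

with $X\in\mathbb R^p$, $Z\in\mathbb R^k$, and $U\in[0,1]$. Their method extends the kernel objectives of Kemp and Santos Silva (2012) and Yao and Li (2014); see also Krief (2017) for the partially linear case. They report the rates $n^{-2/7}$ for $\beta$ and $n^{-1/4}$ for $\alpha$. The first is the optimal rate for the mode of a density with three derivatives (Romano, 1988; Tsybakov, 1990).

These results require a bounded conditional error density. The Monte Carlo experiments of UWY, however, all take $V=(X^T,Z^T)^T$ to be Gaussian and

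$$\epsilon=S\eta,\qquad S=\ell^TV,\tag{1.2}$$

so that the conditional density is unbounded near the hyperplane $S=0$. This choice is natural. If $\epsilon=\sigma(V)\eta$ with $\eta$ independent of the covariates and $\mathbb E\eta\ne0$, then the conditional mean and mode differ by $\sigma(V)\mathbb E\eta$. When both are linear in $V$, so is $\sigma$.

We ask how accurately (1.1) can be estimated under (1.2). Our assumptions, C1–C4 below, include Gaussian covariates and a smooth standardized error density. As in UWY, the shape of that density may depend on the covariates. Take twice differentiable coefficients, three derivatives of the density, a scale involving $Z$, and $p=2$ as in their main experiment. Up to logarithms, the minimax rates are then

- $n^{-7/9}$ for a constant coefficient whose covariate is absent from the scale;
- $n^{-2/3}$ for a varying coefficient whose covariate is absent from the scale;
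- $n^{-2/7}$ for a coefficient of either kind whose covariate enters the scale.

One procedure attains all three without knowing $\ell$. In contrast, the error of the first-stage estimator of UWY is at least of order $1/\log n$ in that experiment.

The closest earlier work is Baby et al. (2023). For a $d$-dimensional linear model with errors (1.2) and standard normal $V$ and $\eta$, they obtain the minimax squared error $1/n+(d/n)^2$ up to logarithms. Their model has no nonparametric component and no unknown error shape, and our exponents come from the interaction of these two features. Pensia et al. (2019) and Compton and Schramm (2026) exploit low-noise observations whose variances are not functions of the covariates. The exponent $(r+1/2)/(r+1)$ is familiar from functionals of a support boundary (Reiß and Selk, 2017). Using observations with nearly zero regressors to recover common parameters is an idea of Graham and Powell (2012). To our knowledge, the exponent $(r+1/3)/(r+1)$ for this problem, the failure of adaptation from $p=3$ onward, and the logarithmic error of the kernel method are new.

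Section 2 constructs the estimators and gives their rates. Section 3 contains the lower bounds, Section 4 applies the results to the main experiment of UWY, and Section 5 concludes. All proofs are in the supplement.

## 2 SPLVC Modal Regression with Vanishing Scale

The procedure has three stages. The **first stage** locates the hyperplane and estimates the regression function on it. The **second stage** recovers the remaining direction $\ell$ by estimating a univariate mode. The **third stage** refines $\beta$ using observations on which the error in $\alpha$ has little effect.

### 2.1 Slab Estimators

Write $\theta(u)=(\alpha(u)^T,\beta^T)^T$ and $\ell=(\ell_X^T,\ell_Z^T)^T$, with $\|\ell\|=1$. The smoothness indices $r,s$ and the bound $L$ are specified in Subsection 2.2. We call $\ell$ *type I* if $\|\ell_Z\|\ge1/L$ and *type II* if $\ell_Z=0$. The number of varying coefficients that remain on the hyperplane is

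$$m=p\ \text{ for type I},\qquad m=p-1\ \text{ for type II}.$$

Put $\kappa=(2s+1)/(s-1)$ and

$$J=\lceil (n/\log n)^{1/(r+1)}\rceil,\quad b=1/J,\quad \rho_n=b^r,\quad \delta_n(m)=b^{\,r+1/(m+1)},\quad \varepsilon_n=(\log n/n)^{1/\kappa}.$$

The basic operation is a *slab test*. Consider the observations in a window, with covariates $(T,W)$ and response $R$. Let $\Theta$ be a bounded set of vector polynomials of fixed degree. A pair $(\vartheta,a)$, with $\vartheta\in\Theta$ and $\|a\|=1$, **passes at width $w$** if

$$|R-W^T\vartheta(T)|\le C_0w$$

for at least three quarters of the window observations with $|a^TW|\le w$.

Each stage uses a separate third of the sample. The tuning constants, all written $C$ or $C_0$, are sufficiently large, are chosen stage by stage, and depend only on $p,k,r,s,L$. Selections are made measurably, and the output is zero if nothing passes.

**Algorithm 1** (Three-Stage Slab Estimation)

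*First stage.* Divide $[0,1]$ into $J$ equal cells. In each cell use the window $\|V\|\le1$, with $W=V$, $R=Y$, and $T$ equal to $U$ rescaled to $[0,1]$. Choose a unit vector $\hat\ell$ and a function $\hat\theta=(\hat\alpha^T,\hat\beta^T)^T$ that pass at width $C\rho_n$ in every cell. Here $\|\hat\theta\|_\infty\le C$, $\hat\alpha$ is a polynomial of degree $\lceil r\rceil-1$ on each cell, and $\hat\beta$ is common to all cells. Declare type I if $\|\hat\ell_Z\|\ge1/(2L)$ and type II otherwise.

*Second stage.* For type II, set $\tilde\theta=\hat\theta$. For type I, form the ratios

$$\{Y-V^T\hat\theta(U)\}/\hat\ell^TV\qquad\text{on }\{\|V\|\le1,\ \hat\ell^TV\ge1/2\}.$$

Estimate their density with a smooth, compactly supported fourth-order kernel and bandwidth $(\log n/n)^{1/(2s+1)}$. Let $\hat t$ maximize the estimate on $[-C,C]$, and set $\tilde\theta=\hat\theta+\hat t\hat\ell$. Write $\tilde\theta=(\tilde\alpha^T,\tilde\beta^T)^T$.

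*Third stage.* Put $x=b^{1/(m+1)}$. For type I, let $W=(X/x,Z)$. For type II, let $W=(\hat PX+(I-\hat P)X/x,\,Z)$, where $\hat P$ projects onto $\hat\ell_X$. Use the window $\|W\|\le1$, with $T=U$ and $R=Y-V^T\tilde\theta(U)$. Choose a pair $(\hat\vartheta,\hat a)$ passing at width $C\delta_n(m)$, with $\hat\vartheta$ constant and $\|\hat\vartheta\|\le C\varepsilon_n$. Set $\check\beta=\tilde\beta+\hat\vartheta_Z$.

When $\ell$ is known, there is an alternative third stage. Regress $Y-V^T\tilde\theta(U)$ on $V$ by least squares within the slab $|S|\le w$, and project the coefficient vector onto $\ell^\perp$. Add its $Z$-component to $\tilde\beta$ and call the result $\bar\beta(w)$.

### 2.2 Asymptotic Properties

We write $\lesssim$ for an inequality up to a constant depending only on $p,k,r,s,L$, and $\|\cdot\|_{C^r}$ for the Hölder norm. The constant $L$ is fixed and sufficiently large.

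**C1** The observations are i.i.d. from (1.1)–(1.2). The index $U$ is uniform on $[0,1]$ and independent of $V\sim N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in $[1/L,L]$.

**C2** $\|\beta\|\le L$ and $\max_i\|\alpha_i\|_{C^r}\le L$, where $r\ge1$.

**C3** Given $(U,V)$, the density of $\eta$ belongs to the class $\mathcal F$ of densities satisfying

$$\|f\|_{C^s}\le L,\qquad \int y^2f(y)\,dy\le L,\qquad f(0)-f(y)\ge \min(y^2,1)/L\quad\text{for all }y,$$

where $2<s\le4$.

**C4** The unit vector $\ell$ is of type I or type II.

Let $\mathcal P(\ell)$ be the resulting class of distributions for a given $\ell$. Condition C1 describes the simulation designs of UWY. Condition C3 imposes no smoothness of the error density in the covariates. Its range includes $s=3$, which corresponds to the rate $n^{-2/7}$, and $s=4$, the smoothness UWY assume. In this range $3\le\kappa<5$.

**Theorem 2.1.** *Under C1–C4, the estimators of Algorithm 1 satisfy the following bounds with probability tending to one, uniformly over $\ell$ and $\mathcal P(\ell)$:*

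*i. $|\check\beta_j-\beta_j|\lesssim\delta_n(m)+|\ell_{Z,j}|\varepsilon_n$ for every $j$;*

*ii. $\sup_u|\tilde\alpha_i(u)-\alpha_i(u)|\lesssim\rho_n+|\ell_{X,i}|\varepsilon_n$, provided that $\ell$ is of type I or $\ell_{X,i}=0$.*

The estimators do not use $\Sigma$, $\ell$, or any knowledge of which covariates enter the scale. The rate in part i deteriorates as $m$ grows. When $\ell$ is known, the deterioration stops at $m=2$.

**Theorem 2.2.** *Under C1–C4 with $\ell$ known, uniformly over $\ell$ and $\mathcal P(\ell)$,*

$$\bar\beta_j(\delta_n(2))-\beta_j=O_p\big(\delta_n(2)+|\ell_{Z,j}|\varepsilon_n\big).$$

*If $\mathbb E(\eta\mid U,V)$ is constant, then also $\bar\beta_j(\rho_n)-\beta_j=O_p(\delta_n(1)+|\ell_{Z,j}|\varepsilon_n)$.*

With a known hyperplane, $\beta_j$ can therefore be estimated at the rate

$$R_n(j,\ell)=\delta_n(\min(m,2))+|\ell_{Z,j}|\varepsilon_n.\tag{2.1}$$

**Remark 1.** A slab of width $w$ contains about $nw$ observations, each carrying an error of order $\rho_n$ from the estimation of $\alpha$. Averaging reduces this error to $\rho_n/\sqrt{nw}$. However, an average targets the conditional mean, which may differ from the mode by order $w$. Balancing the two terms gives $w=(\rho_n^2/n)^{1/3}$, or about $n^{-7/9}$ when $r=2$. The next section shows that no procedure improves this exponent when $m\ge2$.

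## 3 Lower Bounds

### 3.1 Minimax Lower Bounds

We call $a_n$ a *lower bound* for a functional $\Psi$ over a class $\mathcal P$ if, for some finite $A$,

$$\liminf_{n\to\infty}\ \inf_{\hat\Psi}\ \sup_{P\in\mathcal P}P\big(|\hat\Psi-\Psi(P)|\ge a_n(\log n)^{-A}\big)\ge\tfrac12 .$$

**Theorem 3.1.** *Assume C1–C4, and let $\ell$ and $\Sigma$ be fixed and known. Over $\mathcal P(\ell)$:*

*i. $R_n(j,\ell)$ is a lower bound for $\beta_j$;*

*ii. $\rho_n+|\ell_{X,i}|\varepsilon_n$ is a lower bound for $\alpha_i(u)$ at every $u$;*

*iii. $\delta_n(\min(m,1))$ is a lower bound for $\beta_j$ even if $\eta$ is known to be standard normal and independent of the covariates.*

Thus (2.1) is the minimax rate up to logarithms when $\ell$ is known. For $m\le2$, Algorithm 1 attains it without that knowledge.

**Remark 2.** Let $\ell$ be known and $\ell_{Z,j}=0$. By Theorem 2.2 and part iii, errors with a constant standardized conditional mean give the exponent $(r+1/2)/(r+1)$ for every $m\ge1$. Having only a restriction on the mode leaves this exponent unchanged when $m=1$ and lowers it to $(r+1/3)/(r+1)$ when $m\ge2$.

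The restriction $m\le2$ in the adaptive result cannot be removed in general.

**Theorem 3.2.** *Assume C1–C4 with $p\ge3$, $k\ge2$, and $s<4$. Let $\ell^TV=Z_1$. There are type I directions $\ell_n\to\ell$ with $R_n(2,\ell_n)\asymp R_n(2,\ell)=b^{\,r+1/3}$ such that*

$$b^{\,r+1/4+1/(4\kappa)}$$

*is a lower bound for $\beta_2$ over $\mathcal P(\ell)\cup\mathcal P(\ell_n)$.*

Since $s<4$ means $\kappa>3$, this bound exceeds the known-hyperplane rate by a power of $n$. Hence no estimator attains (2.1) uniformly in $\ell$, even up to logarithms.

### 3.2 Kernel-Based Objective Functions

At an interior point $u$, the first stage of UWY maximizes

$$Q_n(a,a_1,\beta')=\frac1{nh_1h_2}\sum_{i=1}^n\phi\Big(\frac{Y_i-X_i^T\{a+a_1(U_i-u)\}-Z_i^T\beta'}{h_1}\Big)K\Big(\frac{U_i-u}{h_2}\Big).\tag{3.1}$$

Let $K$ be a bounded, compactly supported density. Let $\phi$ be any bounded, integrable $C^1$ function with integral one and with $\phi'$ of bounded variation. This includes the normal kernel and smooth higher-order kernels.

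**Theorem 3.3.** *Assume C1, and let $\alpha$ have a bounded second derivative. Let $\eta$ be independent of $(U,V)$, with a $C^2$ density $f$ such that $f'(0)=0$ and $f',f''$ are bounded and integrable. Suppose that*

$$B=\int_0^\infty\frac{f(y)-f(-y)}{y^2}\,dy\ne0 .$$

*There is $c>0$ for which the following statements hold with probability tending to one.*

*i. If $h_1\to0$, $h_2^2/h_1\to0$, and $nh_2h_1^4\to\infty$, then every stationary point of (3.1) satisfies*

$$\|a-\alpha(u)\|+h_2\|a_1-\alpha'(u)\|+\|\beta'-\beta\|>c/\log(1/h_1).$$

*ii. If $\ell_X=0$, $h\to0$, and $nh^4\to\infty$, then every stationary point of*

$$\beta'\mapsto\frac1{nh}\sum_{i=1}^n\phi\Big(\frac{Y_i-X_i^T\alpha(U_i)-Z_i^T\beta'}{h}\Big)$$

*satisfies $\|\beta'-\beta\|>c/\log(1/h)$.*

Part ii concerns the second stage of UWY with the true $\alpha$ supplied. The bandwidth conditions are weaker than theirs and imply that both lower bounds are at least $c/\log n$. There is no conflict with their theorems, whose bounded-density condition fails under (1.2).

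## 4 Examples

In DGP 1 of UWY, $p=k=2$ and the error before scaling has law $0.5N(-1,2.5^2)+0.5N(1,0.5^2)$. Its density decreases on $[1,\infty)$, is below its value at $1$ on $(-\infty,1/2]$, and has negative second derivative on $[1/2,1]$. It therefore has a unique nondegenerate mode $y^*\in(1/2,1)$. After centering at $y^*$, its density $f$ satisfies C3.

For this density,

$$f(y)-f(-y)=c_1e^{-2y^2}\sinh(a_1y)-c_2e^{-0.08y^2}\sinh(a_2y),$$

where all constants are positive and $a_1=4(1-y^*)<2$. The condition $f'(0)=0$ gives $c_1a_1=c_2a_2$. Since $1\le\sinh(z)/z\le e^{z^2/6}$, for $y>0$ we have

$$f(y)-f(-y)\le c_1a_1y\,\big(e^{-4y^2/3}-e^{-0.08y^2}\big)<0 .$$

Hence $B<0$. Theorem 3.3(i) applies to all three of their cases, and Theorem 3.3(ii) applies to Case 3.

**Table 1: Minimax exponents over the classes containing DGP 1 ($r=2$, $s=3$)**

| Case | Scale | $m$ | $\alpha_1$ | $\alpha_2$ | $\beta_1$ | $\beta_2$ |
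|---|---|---|---|---|---|---|
| 1 | $X_1+Z_1$ | 2 | 2/7 | 2/3 | 2/7 | 7/9 |
| 2 | $X_1$ | 1 | not treated | 2/3 | 5/6 | 5/6 |
| 3 | $Z_1$ | 2 | 2/3 | 2/3 | 2/7 | 7/9 |

*Note:* An entry $a$ denotes the rate $n^{-a}$ up to logarithms. Algorithm 1 attains every numerical entry.

The reported simulations are suggestive of both phenomena. In Case 3 of their Table 1, the average estimate of $\beta_1$ moves only from 1.873 to 1.889 between $n=200$ and $n=1000$, against a nominal value of 2. Between $n=100$ and $n=1000$, the standard deviation for $\beta_2$ falls by a factor of 3.6, whereas the rate $n^{-2/7}$ predicts 1.9.

## 5 Concluding Remarks

Under a linear error scale, the optimal rate for a modal coefficient depends on whether its covariate enters the scale and on how many varying coefficients remain on the zero set. We have determined the rates for $\beta$ up to logarithms for every $m$ when the hyperplane is known, and for $m\le2$ when it is unknown.

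For $m\ge3$ with an unknown hyperplane, the exact exponent remains open. We have also not treated an intercept among the covariates or a hyperplane that moves with $U$. The slab estimators establish attainability, and making them computationally convenient is a separate problem.

---

# Supplement

## S1 Proofs of Theorems

### S1-1: Proof of Theorem 2.1

**Lemma 1.** *Consider a window of probability $\pi$. Suppose that, given the window, the density of $(T,W)$ is bounded above and away from zero on its support $[0,1]\times\{\|W\|\le1\}$, and*

$$R=W^T\vartheta(T)+(\lambda^TW)\eta+e(T,W),\qquad \vartheta\in\Theta,\quad\|\lambda\|\asymp1,\quad|e|\le w .$$

*Suppose that $\eta$ given $(T,W)$ has uniformly bounded density and second moment. Let $w\to0$, and let $C_0$ and $n\pi w/\log n$ exceed suitable constants. With probability at least $1-n^{-2}$, the pair $(\vartheta,\lambda/\|\lambda\|)$ passes, and every passing pair $(\vartheta',a)$ satisfies*

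$$a=\pm\lambda/\|\lambda\|+O(w),\qquad \vartheta'(T)-\vartheta(T)=t(T)\lambda+O(w)$$

*uniformly in $T$, where $|t(T)|\lesssim\|\vartheta'(T)-\vartheta(T)\|$.*

*Proof.* Every slab has probability of order $\pi w$. The events in the test are defined by a bounded number of inequalities that are linear in the parameters, so they form a class of bounded VC dimension. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) gives

$$|P_nE-PE|\lesssim\sqrt{PE\,\log n/n}+\log n/n$$

for all such events $E$, with the required probability. Every empirical fraction in the test is then within $1/8$ of the corresponding conditional probability.

On the true slab, $|R-W^T\vartheta(T)|\lesssim w(1+|\eta|)$. By Chebyshev's inequality, the true pair has conditional success probability at least $7/8$ for large $C_0$, so it passes.

Now let $(\vartheta',a)$ pass, so that its conditional success probability is at least $5/8$. Use the subscript $\perp$ for projection onto $a^\perp$. Given the slab, $(T,W_\perp)$ has bounded density. Hence, for any $G>0$, the event $|\lambda_\perp^TW|\le Gw$ has conditional probability at most $CGw/\|\lambda_\perp\|$. Off this event, $|\lambda^TW|\ge(G-C)w$, and the density bound on $\eta$ applies. Thus

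$$\frac58\le\frac{CGw}{\|\lambda_\perp\|}+\frac{CC_0}{G-C}.$$

Taking $G$ to be a large constant gives $\|\lambda_\perp\|\lesssim w$, which is the first conclusion.

Consequently $|\lambda^TW|\lesssim w$ on the slab. A second use of Chebyshev's inequality gives $|W^T(\vartheta'-\vartheta)(T)|\lesssim w$ with conditional probability at least $1/2$. Since $\Theta$ is bounded, the polynomial $W_\perp^T(\vartheta'-\vartheta)(T)$ is $O(w)$ on a set of Lebesgue measure bounded away from zero.

By the Remez inequality (Brudnyi and Ganzburg, 1973), the supremum of a polynomial of fixed degree on a convex body is at most a constant times its supremum on any subset of fixed relative measure. Therefore $\sup_T\|(\vartheta'-\vartheta)_\perp(T)\|\lesssim w$. Together with the first conclusion, this proves the second. □

*First stage.* Apply Lemma 1 in each cell, with $\vartheta$ the Taylor polynomial of $\theta$. The remainder is $O(\rho_n)$, $\pi\asymp b$, and $nb\rho_n\asymp\log n$. Replacing $(\ell,\eta)$ by $(-\ell,-\eta)$ if necessary, a union bound gives

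$$\hat\ell=\ell+O(\rho_n),\qquad\hat\theta(u)-\theta(u)=t(u)\ell+O(\rho_n),\qquad |t(u)|\lesssim1.\tag{S.1}$$

The type is therefore identified correctly, and part ii follows for type II. For type I, $\hat\beta-\beta$ is constant and $\|\ell_Z\|\ge1/L$, so $t(u)=\bar t+O(\rho_n)$ with $\bar t=t(0)$. Below we condition on the preceding stages.

*Second stage, type I.* Given the covariates, each ratio equals $\{1+O(\rho_n)\}\eta-\bar t+O(\rho_n)$. Let $g$ be the density of the ratios. Let $\bar g(y)$ be the average, over the window, of the conditional densities of $\eta$ at $y+\bar t$. Their second derivatives are bounded, so $|g'-\bar g'|\lesssim\rho_n\lesssim\varepsilon_n$ on $[-C,C]$.

At bandwidth $h$, the derivative $\hat g'$ of the kernel estimate has bias $O(h^{s-1})$. Bernstein's inequality on a polynomially fine grid bounds its stochastic error uniformly by $O(\sqrt{\log n/(nh^3)})$. Thus $|\hat g'-\bar g'|\lesssim\varepsilon_n$ on $[-C,C]$. By C3 and $\hat g(\hat t)\ge\hat g(-\bar t)$,

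$$L^{-1}\min\{(\hat t+\bar t)^2,1\}\le\bar g(-\bar t)-\bar g(\hat t)\le(\hat g-\bar g)(\hat t)-(\hat g-\bar g)(-\bar t)\lesssim\varepsilon_n|\hat t+\bar t|.$$

As $|\hat t+\bar t|$ is bounded, it is $O(\varepsilon_n)$. Hence

$$\theta(u)-\tilde\theta(u)=t_1\ell+O(\rho_n),\qquad|t_1|\lesssim\varepsilon_n,\tag{S.2}$$

which proves part ii.

*Third stage.* For either type, $\pi\asymp x^m$ and $\delta_n(m)=\rho_nx$, so $n\pi\delta_n(m)\asymp\log n$.

For type I, $\|X\|\le x$ on the window, and (S.2) gives

$$R=t_1\ell_X^TX+Z^T(\beta-\tilde\beta)+S\eta+O(\rho_nx).$$

Lemma 1 applies with $\vartheta=(xt_1\ell_X,\beta-\tilde\beta)$ and $\lambda=(x\ell_X,\ell_Z)$. Both $\vartheta$ and $\hat\vartheta$ are $O(\varepsilon_n)$. Hence $\check\beta-\beta=t_2\ell_Z+O(\delta_n(m))$ with $|t_2|\lesssim\varepsilon_n$.

For type II, $X=S\ell_X+O(x+\rho_n)$ on the window, and $\rho_n\le x$. By (S.1), there is a bounded function $t_3$ such that

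$$R=Z^T(\beta-\tilde\beta)+S\{\eta+t_3(U)\}+O(\rho_nx),\qquad\|\beta-\tilde\beta\|\lesssim\rho_n .$$

Here $S=\lambda^TW$ with $\|\lambda\|\asymp1$ and $\lambda_Z=0$. Lemma 1, applied to the error $\eta+t_3(U)$, gives $\|\check\beta-\beta\|\lesssim\delta_n(m)$. □

### S1-2: Proof of Theorem 2.2

Put $D=\theta-\tilde\theta$, and let $\perp$ now denote projection onto $\ell^\perp$. By (S.1) and (S.2), $\|D_\perp\|\lesssim\rho_n$ and $\|D\|\lesssim1$. Use the equivalent regressors $W=(V_\perp,S/w)$, with $V_\perp$ written in an orthonormal basis of $\ell^\perp$. Given the slab, $W$ has bounded moments and a uniformly nonsingular Gram matrix.

Define

$$d_0=\big(\mathbb ED_\perp(U),\ w\,\mathbb E\ell^TD(U)\big),\qquad e=V^TD(U)+S\eta-W^Td_0 .$$

Because $U$ is independent of $V$,

$$\mathbb E(We\mid\text{slab})=\mathbb E(WS\eta\mid\text{slab})=O(w),\qquad\mathbb E(\|W\|^2e^2\mid\text{slab})\lesssim\rho_n^2+w^2 .$$

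For either choice of $w$, the slab contains of order $nw\to\infty$ observations. Least squares therefore estimates $d_0$ with error

$$O_p\big(w+(\rho_n+w)/\sqrt{nw}\big),$$

which is $O_p(\delta_n(2))$ for $w=\delta_n(2)$. The $Z_j$-coordinate of $\mathbb ED_\perp$ is $\beta_j-\tilde\beta_j-\ell_{Z,j}\mathbb E\ell^TD$. The last term is $O(|\ell_{Z,j}|\varepsilon_n)$ for type I and zero for type II. This proves the first claim.

If $\mathbb E(\eta\mid U,V)$ is constant, add $w\mathbb E\eta$ to the last coordinate of $d_0$. The bias term $w$ disappears. Taking $w=\rho_n$ gives the error $\sqrt{\rho_n/n}\lesssim\delta_n(1)$. □

### S1-3: Proof of Theorem 3.1

We write $\lessapprox$ for an inequality up to a constant times a fixed power of $\log n$. Let $H$ denote Hellinger distance and $g_0$ the standard normal density.

The first lemma moves the mode of a normal law and bounds how visible the change is after further normal noise is added.

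**Lemma 2.** *For $\sigma\ne0$ and $c,c'\in\mathbb R$, there is a law $\mathcal M(\sigma;c,c')$ of the form $c'+\sigma\eta$, where $\omega\eta$ has density in $\mathcal F$ for every $\omega\in[1/2,3]$. With $a=(c'-c)/\sigma$, it satisfies, for all $\tau\ge0$,*

$$H^2\big(\mathcal M(\sigma;c,c')*N(0,\tau^2),\,N(c,\sigma^2+\tau^2)\big)\lesssim\min(a^2,|a|^\kappa)\frac{\sigma^2}{\sigma^2+\tau^2}.\tag{S.3}$$

*Proof.* Fix a small $a_0>0$. If $a=0$ or $|a|>a_0$, take $N(c',\sigma^2)$. Then (S.3) is the usual bound for a normal shift.

Otherwise, take a smooth odd function $\zeta$ supported in $[-1,1]$ with $\zeta'(0)=1$. Put $h=|a|^{1/(s-1)}$ and

$$g_a(y)=g_0(y)+\mathrm{sgn}(a)\,g_0(a)\,h^s\zeta\big((y-a)/h\big).$$

For small $a_0$, this is a density with uniformly bounded $C^s$ norm, and $g_a'(a)=0$. It equals $g_0$ outside $[-1/4,1/4]$. Since $g_a''-g_0''=O(h^{s-2})$, it is uniformly strongly concave on $[-1/2,1/2]$. Thus $g_a(a+\cdot)$ and the stated rescalings belong to $\mathcal F$ for large $L$. Moreover,

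$$\chi^2(g_a\,\|\,g_0)\lesssim h^{2s+1}=|a|^\kappa .$$

Let $\mathcal M$ be the law of $c+\sigma G$ with $G\sim g_a$. After convolution, the likelihood ratio is $\mathbb E\{(g_a/g_0)(G_0)\mid\sigma G_0+\tau G_1\}$, where $G_0,G_1$ are independent standard normals. By Gebelein's inequality, conditioning a function of a normal variable on a jointly normal variable multiplies its variance by at most their squared correlation. Here that factor is $\sigma^2/(\sigma^2+\tau^2)$. Since $H^2\le\chi^2$, (S.3) follows. □

The extra normal noise will come from a prior on $\alpha$. Put $\rho=\rho_n/\log n$, so that $nb\rho\asymp1$. Fix an integer $0\le\mu\le\min(m,3)$ and a $p\times\mu$ matrix $\Pi$ with orthonormal columns, orthogonal to $\ell_X$ for type II. With $X^\circ=\Pi^TX$, the normal vector $(X^\circ,S)$ is nondegenerate.

Take a smooth $\psi$ with $0\le\psi\le1$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Define

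$$\alpha(u)=\Pi\sum_{i=0}^J\xi_i\psi_i(u),\qquad\psi_i(u)=\psi(u/b-i),\qquad\xi_i\overset{i.i.d.}{\sim}N(0,\rho^2I_\mu).\tag{S.4}$$

Its $C^r$ norm is $O_p(b^{-r}\rho\sqrt{\log n})=o_p(1)$, so C2 holds with probability tending to one. For $\mu=0$, set $\alpha=0$.

**Lemma 3.** *Let $n^{-2}\le t_0\le\rho$, $\delta>0$, $\iota\in\{0,1\}$, and $\gamma\ge\max\{2,1+\min(\mu,2)\}$. Let $E^0,E^1$ be error laws depending on the covariates, with $E^0=N(0,S^2)$ when $|S|>t_0$. Let $H_\tau^2$ be their squared Hellinger distance after convolution with $N(0,\tau^2)$. Suppose that, for $\|V\|\le\log n$, all $\tau\ge0$, and $\bar S=\max(|S|,t_0)$,*

$$H_\tau^2\lessapprox(\delta/\bar S)^\gamma\min(1,\bar S^2/\tau^2)+\iota\,1\{|S|\le t_0\}\min(1,t_0^4/\tau^4).\tag{S.5}$$

*Let $\mathbf P^0,\mathbf P^1$ be the laws of a sample of Poisson$(2n)$ size in which $Y-X^T\alpha(U)$ has law $E^0$ or $E^1$, mixed over (S.4). Then*

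$$H^2(\mathbf P^0,\mathbf P^1)\lessapprox J\Big\{(\delta/t_0)^\gamma(t_0/\rho)^{1+\min(\mu,2)}+\iota\,(t_0/\rho)^{1+\mu}\Big\}+n^{-1}.\tag{S.6}$$

*Proof.* On $\|V\|>\log n$, replace both error laws by $N(0,S^2)$. This costs $O(n^{-1})$ in squared Hellinger distance. We then use a Lindeberg-type replacement argument, changing $E^1$ to $E^0$ in decreasing order of $|S|$. This order ensures that, at each step, all observations in the noisier shells already have normal errors.

*(i) The replacements.* Consider the levels $t=t_0,2t_0,\dots,t_*$, where $\rho/2<t_*\le\rho$. First replace the errors with $|S|>t_*$. Conditioning on $\alpha$ and using (S.5) with $\tau=0$, the squared distance for this step is

$$\lessapprox n\,\mathbb E\{(\delta/|S|)^\gamma;\ |S|>\rho/2\}\lesssim J(\delta/\rho)^\gamma.\tag{S.7}$$

Next treat the shells $t/2<|S|\le t$ in decreasing order, ending with $|S|\le t_0$. Split each shell into two steps, according to whether the integer nearest to $U/b$ is even or odd. There are $O(\log n)$ steps. We analyze an even step at level $t$; the odd step is identical.

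*(ii) Independent smoothing.* Condition on all covariates, all odd-indexed $\xi_i$, and all responses with $|S|>t$. These variables have the same joint law before and after the step. The even bumps have disjoint supports, so the even $\xi_i$ are conditionally independent normal vectors. Fix one of them. Its precision matrix is

$$\Lambda=\rho^{-2}I+\sum_{c:\,|S_c|>t}\psi_i(U_c)^2X_c^\circ X_c^{\circ T}/S_c^2 .$$

Let $\mathcal A$ index the observations in the support of $\psi_i$ with $|S|\le t$, and put $N=|\mathcal A|$. For $1\le N\le\mu$, let $\tau^2$ be the least eigenvalue of the conditional covariance matrix $\Gamma$ of $(X_a^{\circ T}\xi_i)_{a\in\mathcal A}$. For $N>\mu$, put $\tau=0$.

In either case, this normal vector can be represented as $M+\tau G$, where $G$ is standard normal and independent of $M$. Condition on $M$ as well, for each even $i$. The remaining responses are now independent. Every replaced observation has $\psi_i(U_a)=1$, so its error is convolved with $N(0,\tau^2)$. The other observations have the same law before and after the step.

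By subadditivity and (S.5), the contribution of bump $i$ to the squared distance is therefore

$$\lessapprox(\delta/t)^\gamma F_2+\iota\,1\{t=t_0\}F_4,\qquad F_\nu=\mathbb E\big[N\min\{1,(t/\tau)^\nu\}\big].\tag{S.8}$$

*(iii) The size of $\tau$.* We show that, for $1\le N\le\mu$, $q=\mu-N+1$, and $z>0$,

$$P(\tau\le z\mid N)\lessapprox(z/\rho)^q.\tag{S.9}$$

By the Poisson property, $\Lambda$ is independent of the covariates in $\mathcal A$. Given $N$, those covariates are i.i.d. Given $S_a$, the vector $X_a^\circ$ is normal with a fixed nonsingular covariance.

Let $v_a=1/(\Gamma^{-1})_{aa}$, the conditional variance of $X_a^{\circ T}\xi_i$ given the other $N-1$ coordinates. Then $\tau^2\ge1/\mathrm{tr}(\Gamma^{-1})\ge\min_av_a/N$. Let the $q$ columns of $O$ be an orthonormal basis of the space orthogonal to the other $X_{a'}^\circ$. Then

$$v_a=(O^TX_a^\circ)^T(O^T\Lambda O)^{-1}(O^TX_a^\circ).$$

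The vector $O^TX_a^\circ$ has bounded conditional density. Computing the volume of an ellipsoid gives

$$P(v_a\le z^2\mid O,\Lambda)\lesssim z^q\det(O^T\Lambda O)^{1/2}.\tag{S.10}$$

To bound the determinant, restrict all sums to the support of $\psi_i$, and put

$$w_0^2=\rho^{-2}+\sum_{|S_c|>\rho}\|X_c^\circ\|^2/S_c^2 .$$

Let $e_l$ be the $l$th elementary symmetric polynomial in the numbers $\|X_c^\circ\|/|S_c|$ with $t<|S_c|\le\rho$. We have

$$\Lambda\preceq w_0^2I+\sum_{t<|S_c|\le\rho}X_c^\circ X_c^{\circ T}/S_c^2 .$$

The Cauchy–Binet formula, Hadamard's inequality, and subadditivity of the square root give

$$\det(O^T\Lambda O)^{1/2}\le\sum_{l=0}^qw_0^{\,q-l}e_l .$$

The Poisson sum in $w_0^2$ has mean $O(nb/\rho)=O(\rho^{-2})$ and variance $O(nb/\rho^3)=O(\rho^{-4})$. Hence $\mathbb Ew_0^l\lesssim\rho^{-l}$ for $l\le4$. Also $e_l$ is independent of $w_0$, and

$$\mathbb Ee_l=(\mathbb Ee_1)^l/l!,\qquad\mathbb Ee_1\lesssim nb\log(\rho/t)\lessapprox\rho^{-1}.$$

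Thus $\mathbb E\det(O^T\Lambda O)^{1/2}\lessapprox\rho^{-q}$. Together with (S.10) and a union bound over $a$, this proves (S.9).

*(iv) Summation.* Integrating (S.9) gives

$$\mathbb E[\min\{1,(t/\tau)^\nu\}\mid N]\lessapprox(t/\rho)^{\min(\nu,q)}.$$

The count $N$ is Poisson with mean $O(t/\rho)$, so

$$F_\nu\lessapprox\sum_{N=1}^\mu(t/\rho)^{N+\min(\nu,\,\mu-N+1)}+(t/\rho)^{\mu+1}\lesssim(t/\rho)^{1+\min(\nu,\mu)}.$$

Insert this in (S.8) and sum over the $O(J)$ bumps. By the condition on $\gamma$, the quantity $(\delta/t)^\gamma(t/\rho)^{1+\min(\mu,2)}$ is nonincreasing in $t$. Every step, including (S.7), therefore obeys the bound in (S.6). The triangle inequality over the steps costs a factor $O(\log^2n)$. □

We now prove the theorem. Suppose two mixtures are supported on the model with probability tending to one, have Hellinger distance tending to zero, and assign target values $\delta$ apart. Then every estimator has error at least $\delta/2$ with worst-case probability at least $1/2-o(1)$. A Poisson$(2n)$ sample contains at least $n$ observations with probability tending to one, so Poisson sampling suffices for this argument.

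*Parts i and iii.* Take $\mu=\min(m,2)$ and $\delta=t_0=\delta_n(\mu)(\log n)^{-A}$. Let

$$E^0=N(0,S^2),\qquad E^1=\mathcal M(S;0,\delta Z_j).$$

These models satisfy C3, with $\beta_j=0$ and $\beta_j=\delta$ respectively. In (S.3), use $|a|^\kappa$ when $|S|>\delta$, and use $a^2$ and $H^2\le2$ otherwise. This verifies (S.5) with $\gamma=\kappa\ge3$ and $\iota=0$. Lemma 3 gives

$$H^2\lessapprox J(\delta/\rho)^{1+\mu}+n^{-1}.$$

The implicit power of $\log n$ does not depend on $A$, so $H\to0$ for large $A$. Thus $\delta_n(\min(m,2))$ is a lower bound for $\beta_j$. The same argument with $E^1=N(\delta Z_j,S^2)$, $\gamma=2$, and $\mu=\min(m,1)$ proves part iii.

Next compare $\theta=0$, $\eta\sim g_0$ with $\theta\equiv a\ell$, $\eta+a\sim g_a$, where $a=\varepsilon_n/\log n$. The two models differ only in the law of $Y/S$, so $H^2\lesssim na^\kappa\to0$. This gives the lower bounds $|\ell_{Z,j}|\varepsilon_n$ for $\beta_j$ and $|\ell_{X,i}|\varepsilon_n$ for $\alpha_i(u)$. Taking the larger of the two bounds for $\beta_j$ completes part i.

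*Part ii.* With standard normal $\eta$, compare $\alpha_i=0$ with $\alpha_i=\rho'\psi((\cdot-u)/b)$, where $\rho'=\rho_n(\log n)^{-A}$. Then

$$H^2\lesssim nb\,\mathbb E\min(1,\rho'^2X_i^2/S^2)\lessapprox nb\rho',$$

so $H\to0$ for large $A$. Combining this with the preceding two-point bound proves part ii. □

### S1-4: Proof of Theorem 3.2

Use (S.4) with $\mu=3$, and set

$$t_0=\rho\,b^{1/4}(\log n)^{-A},\qquad\Delta=\frac{t_0}{2\log n},\qquad\delta=t_0b^{1/(4\kappa)}.$$

Let $S=Z_1$ and $S'=Z_1+\Delta Z_2$, and define $\ell_n$ by $\ell_n^TV=S'/\sqrt{1+\Delta^2}$. Since $r\ge1$ and $\kappa<5$, we have $\varepsilon_n\lesssim b^{1/3}$. Therefore $\Delta\varepsilon_n\lesssim\delta_n(2)$ and $R_n(2,\ell_n)\asymp\delta_n(2)$.

The null has direction $\ell$ and $\beta_2=0$. The alternative has direction $\ell_n$ and $\beta_2=\delta$. On $\|V\|>\log n$, give each model normal errors with its own mode and scale. On $\|V\|\le\log n$, there are two cases.

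If $|S|>t_0$, take $E^0=N(0,S^2)$ and $E^1=\mathcal M(S;0,\delta Z_2)$. Here $S/\ell_n^TV\in[1/2,3]$. By Lemma 2, the alternative satisfies C3 and (S.5) holds with $\gamma=\kappa$.

If $|S|\le t_0$, put $c=\delta Z_2$ when $|S|\ge|S'|$ and $c=0$ otherwise. Take

$$E^0=\mathcal M(S;c,0),\qquad E^1=\mathcal M(S';c,\delta Z_2).$$

Both satisfy C3 for their respective models, and the law with the smaller scale is exactly normal with mean $c$. The larger scale $\sigma$ satisfies $\Delta|Z_2|/2\le|\sigma|\lesssim t_0$. Its parameter in Lemma 2 therefore obeys $|a|\le2\delta/\Delta\lessapprox\delta/t_0$. In addition,

$$H^2\big(N(c,S^2+\tau^2),\,N(c,S'^2+\tau^2)\big)\lesssim\min(1,t_0^4/\tau^4).$$

The triangle inequality and (S.3) verify (S.5) with $\iota=1$.

Lemma 3 now gives

$$H^2\lessapprox J\{b^{1/4}(t_0/\rho)^3+(t_0/\rho)^4\}+n^{-1}\lesssim(\log n)^{-3A}.$$

Hence $H\to0$ for large $A$. The separation is $\delta=b^{\,r+1/4+1/(4\kappa)}(\log n)^{-A-1}$, as required. □

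### S1-5: Proof of Theorem 3.3

Constants in this proof may also depend on $f$, $\alpha$, and the kernels. Both objectives have the form

$$P_n\big[\omega(U)h^{-1}\phi(\{Y-V^T\vartheta(U)\}/h)\big].$$

In part i, $h=h_1$ and $\omega(U)=h_2^{-1}K((U-u)/h_2)$. In part ii, $\omega=1$. In both cases $\mathbb E\omega=1$ for large $n$, and adding a multiple of $\ell$ to $\vartheta$ is an allowed variation. The derivative in this direction is

$$D_n(\vartheta)=-P_n\big[\omega(U)Sh^{-2}\phi'(\{Y-V^T\vartheta(U)\}/h)\big].$$

We show that $D_n$ has no zero in the stated neighborhood.

Since $\phi'$ has bounded variation and $\vartheta$ ranges over a finite-dimensional affine space, the summands form a class with polynomial uniform covering numbers (Nolan and Pollard, 1987, Lemma 22). For such a class, the expected supremum of $|P_n-P|$ is at most a constant times $n^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence

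$$\mathbb E\sup_\vartheta|D_n-\mathbb ED_n|\lesssim\{\mathbb E\omega^2/(nh^4)\}^{1/2}\to0.\tag{S.11}$$

Let $\sigma^2=\ell^T\Sigma\ell$. Decompose $\vartheta(U)-\theta(U)=t\ell+v$ with $v^T\Sigma\ell=0$, and put $\tau^2=v^T\Sigma v$. In the stated neighborhood and on the support of $\omega$,

$$|t|+\tau\lesssim c/\log(1/h).$$

In part i, this uses the fact that the Taylor remainder is $O(h_2^2)=o(h)$.

Given $(U,\eta)$, the residual is centered normal with variance $\sigma^2(\eta-t)^2+\tau^2$. For $R\sim N(0,z^2)$,

$$G_h(z):=\mathbb E\,h^{-1}\phi(R/h)=z^{-1}\int\phi(y)g_0(hy/z)\,dy,\qquad|G_h(z)|\lesssim1/\max(z,h).$$

Substituting $\eta=y+t$ and differentiating in $t$ gives

$$\mathbb ED_n(\vartheta)=\mathbb E\Big[\omega(U)\int f'(y+t)\,G_h\big(\sqrt{\sigma^2y^2+\tau^2}\big)\,dy\Big].\tag{S.12}$$

The function $|f'(y)|/|y|$ is integrable, because $f'(0)=0$, $f''$ is bounded, and $f'$ is integrable. At $t=0$, dominated convergence and integration by parts show that the inner integral tends, as $(h,\tau)\to0$, to

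$$\frac{g_0(0)}{\sigma}\int\frac{f'(y)}{|y|}\,dy=\frac{g_0(0)B}{\sigma}.$$

Splitting at $|y|=1$, the change in that integral between $0$ and $t$ is at most

$$C|t|\{\|f''\|_\infty\log(1/h)+\|f''\|_1\}\le Cc .$$

For small $c$ and large $n$, (S.12) therefore has absolute value at least $g_0(0)|B|/(2\sigma)$ throughout the neighborhood. By (S.11), $D_n$ has no zero there with probability tending to one. □
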